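# A SHARP TRANSITION IN THE WASTED SPACE OF BIN PACKING WITH UNIFORMLY DISTRIBUTED ITEM SIZES

Claude

*Autonomous unpublished manuscript*

## Abstract

Lueker showed that an optimum packing of $n$ items drawn uniformly from $[0,1]$ into unit bins has expected waste $\Theta(n^{1/2})$. We determine how far his lower bound can be extended, in two directions. First let the items be uniform on $[0,1-\varepsilon]$, where $\varepsilon\to0$ as $n\to\infty$. The expected waste remains $\Theta(n^{1/2})$ so long as $\varepsilon=O(n^{-1/4})$. Once $\varepsilon n^{1/4}\to\infty$, a new lower bound and a matching construction show that the waste is asymptotic in probability to $1/(4\pi\varepsilon)$. For $\varepsilon=n^{-\alpha}$ with $0<\alpha<1/4$ the same formula holds for the expectation, so the exponent of the expected waste jumps from $1/4$ to $1/2$ at $\alpha=1/4$. Second, for items uniform on $[0,1]$ and $1\le w\le n^{1/2}/400$, the probability that the waste is less than $w$ is $\exp(-\Theta(n/w^2))$.

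## 1. Introduction

Let $n$ item sizes be drawn independently and uniformly from $[0,u]$, where $u=1-\varepsilon$. Let $T$ be their total, and let OPT be the least number of unit bins that will hold them. Our subject is the wasted space $W=\mathrm{OPT}-T$.

For $u=1$, Frederickson [Fr80] saw that one should pair large items with small ones. Knödel [Kn81] and Lueker [Lu82] obtained $E[W]=O(n^{1/2})$ in this way, and Lueker proved a lower bound of the same order. Rhee and Talagrand [RT89] later found a limit law for OPT on the scale $n^{1/2}$, for any fixed distribution. Rhee [Rh93] showed that when $u=1$, allowing only three items per bin costs $o(n^{1/2})$ bins on average.

Lueker closed by asking what happens when the distribution is changed. For each fixed $u<1$ the expected waste is $O(1)$; see Bentley et al. [BJLMM84] and the account in [CCG02]. These results do not say how the constant depends on $u$, or where the $n^{1/2}$ bound ceases to hold. To our knowledge both questions have remained open.

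We answer them for $u$ near 1. Suppose that $\varepsilon=\varepsilon(n)\to0$.

* If $n\varepsilon^4=O(1)$, then $E[W]=\Theta(n^{1/2})$.
* If $n\varepsilon^4\to\infty$, then $4\pi\varepsilon W\to1$ in probability. If moreover $n\varepsilon^4/\log n\to\infty$, then $E[W]\sim1/(4\pi\varepsilon)$.

The second statement is the main result. Informally, about $n/2-\varepsilon n/2$ bins must hold $n$ items, so only about $\varepsilon n$ bins can have a third item. Nearly all the others hold pairs, and random items do not provide enough pairs that fit tightly. Section 2 gives the packing, and Section 3 gives the lower bounds.

In Section 4 we return to $u=1$. We show that Lueker's bound on the mean can be strengthened to a tail bound, whose exponent we determine up to a constant factor. In particular, $\mathrm{OPT}=\lceil T\rceil$ has probability $e^{-\Theta(n)}$.

We will use four standard facts. Throughout, $m=n/u$, and the *Poisson model* is the one in which the item sizes form a Poisson process of intensity $m$ on $[0,u]$.

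**Fact 1.** The probability of an event for $n$ independent items is at most $O(n^{1/2})$ times its probability in the Poisson model. If the event depends only on the items in a fixed set of measure at most $2u/3$, the factor is $O(1)$.

**Fact 2.** Let $V_t$ be a walk from 0 that makes steps $+1$ and $-1$, each at rate 1, and let $\tau$ be the time at which it first reaches $-1$. As $L\to\infty$,
$$P\{\tau>L\}\sim(\pi L)^{-1/2},\qquad E[\tau;\ \tau\le L]\sim(L/\pi)^{1/2}.$$
Also, for $L\ge1$, $P\{\max_{t\le L}|V_t|\ge zL^{1/2}\}\le 2e^{2-z}$.

**Fact 3** (Bernstein's inequality, maximal form). Let $\xi_1,\dots,\xi_N$ be independent, with $P\{|\xi_i|>z\}\le Ae^{-z/A}$ for all $z\ge0$. There is a $c>0$, depending only on $A$, such that for $0\le z\le N^{1/2}$,
$$P\Big\{\max_j\Big|\sum_{i\le j}(\xi_i-E\xi_i)\Big|>zN^{1/2}\Big\}\le2e^{-cz^2}.$$

**Fact 4** [Mc89]. Let $F$ be a function of $N$ independent variables which changes by at most $c$ when one of them is changed. Then $P\{F-EF\ge z\}$ and $P\{F-EF\le-z\}$ are each at most $\exp(-2z^2/(Nc^2))$, for $z\ge0$.

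Facts 1 and 2 are verified in the Appendix. We ignore ties, which have probability zero.

## 2. The packing and its analysis

In this section we assume that $\varepsilon\to0$ and $n\varepsilon^4\to\infty$. Call an event *likely* if its probability tends to 1 and, in case $n\varepsilon^4/\log n\to\infty$, is $1-O(n^{-A})$ for every $A$. Each $o(\cdot)$ term is a deterministic bound, uniform in the indices that appear with it.

Call an item *tiny* if its size is below $\varepsilon$, *small* if its size is in $[\varepsilon,1/2]$, and *large* otherwise. The *position* of an item of size $x$ is $\min(x,1-x)$; this folding of the interval is a standard device (see [CL91]). A small item at position $x$ and a large item at position $y$ fit together exactly when $x\le y$, and they leave *slack* $y-x$.

List the small and large items by increasing position. Read each small item as a left parenthesis and each large item as a right parenthesis, and match the parentheses in the usual way.

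Let $\rho$ be a fixed positive multiple of $\varepsilon$. Define $L$ by $P\{\tau>L\}=\rho$, and put $\lambda=L/m$. By Fact 2,
$$L\sim\frac1{\pi\rho^2},\qquad \frac{\varepsilon}{\lambda}=\Theta(\varepsilon^3m)=\Omega(n^{1/4}).\tag{1}$$
A matched pair is *short* if its slack is at most $\lambda$. A small or large item that is in no short pair is a *survivor*.

**Lemma 1.** The following are likely.

(i) For every $z\in[\varepsilon,1/2]$, the number of small survivors with position at most $z$ is $\rho m(z-\varepsilon)+o(\varepsilon^2m)$. The same holds for large survivors.

(ii) The total slack of the short pairs is $(1+o(1))/(2\pi\rho)$.

Each short pair will get its own bin. Almost all survivors will go into bins holding one large, one small and one tiny item. The smallest items will be kept to fill the remaining bins.

Fix an integer $k\ge25$; constants below may depend on it. Put
$$\ell=\varepsilon/k^3,\qquad s=\varepsilon/k,\qquad K=k^3-k^2-3,\qquad \rho=2K\ell,\qquad h=\lambda/k,\qquad \mu=\rho mh.$$
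Note that $K$ is odd, that $h=o(\varepsilon)$, and that $mh\to\infty$. Items of size at most $s$ are *grains*, and the other tiny items are *fillers*. *Cell* $j$ is the interval $((j-1)h,jh]$. Let $X_j$ and $Y_j$ be the numbers of small and large survivors with position in cell $j$, and let $F_j$ be the number of items with size in cell $j$.

**Lemma 2.** The following are likely.

(iii) For every integer $t$ with $s\le th\le\varepsilon$, and every set $I$ of at most $\varepsilon/h$ consecutive indices,
$$\sum_{j\in I}X_jY_{j+t}\le\mu^2\big(|I|+o(\varepsilon/h)\big).$$

(iv) $\sum_{1\le j\le\varepsilon/h}(mh-F_j)^+=o(\varepsilon m)$.

(v) For every $z\ge n^{-2/3}$, at most $2mz$ items have size at most $z$. The items in $[s/2,s]$ have total size greater than $ms^2/4$.

(vi) For every $r\in[n^{-2/3}/2,\,3s/2]$, there are at least $mr/25$ disjoint pairs of items having both sizes in $(r/3,2r/3]$ and sum in $(r-3/m,r]$.

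Both lemmas are proved in the Appendix. For the rest of this section, fix an input satisfying (i)–(vi), with $n$ large.

**Matching the survivors.** Let $b=\lfloor\rho m\ell\rfloor=\Theta(\varepsilon^2m)$. Sort the small survivors by position and cut them into blocks of $b$. Do the same for the large survivors. Let $B$ be the number of complete blocks in the shorter list. By (i) and (1):

* $B\sim1/(2\ell)\to\infty$;
* each list has at most $b+o(b)$ items beyond its first $B$ blocks;
* in each list, block $i$ lies within $o(\varepsilon)$ of the interval $[\varepsilon+(i-1)\ell,\ \varepsilon+i\ell]$.

Of the $K$ integers $k^2+2,\dots,k^3-2$, let $d(i)$ be the one congruent to $-i$ modulo $K$. The map $i\mapsto i-d(i)$ commutes with adding $K$, and it doubles residues modulo the odd number $K$. It is therefore a bijection of the integers.

For each $i\le B$ with $i-d(i)\ge1$, match large block $i$ to small block $i-d(i)$ by a uniformly random bijection, independently for different $i$. Call the resulting pairs *couples*. The slack of a couple lies between $s+\ell-o(\varepsilon)$ and $\varepsilon-\ell+o(\varepsilon)$.

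Say that a couple has *type* $t$ if the cell numbers of its two positions differ by $t$. Its slack is then between $(t-1)h$ and $(t+1)h$. Cell $t-1$ contains only fillers, and any one of them fits with the couple and leaves less than $3h$ free. We show that there are enough fillers for almost all couples.

Let $D_t$ be the number of couples of type $t$. Consider two matched blocks whose indices differ by $d$. The indices $j$ for which cell $j$ meets the small block and cell $j+t$ meets the large block are contained in a set of
$$\big((\ell-|th-d\ell|)^++o(\varepsilon)\big)/h$$
consecutive integers. A given item of one block is coupled to a given item of the other with probability $1/b$. By (iii), the expected contribution of these blocks to $D_t$ is at most
$$\frac{\mu^2}{bh}\big((\ell-|th-d\ell|)^++o(\varepsilon)\big).$$
Each of the $K$ values of $d$ is used at most $B/K+1$ times, and $\sum_d(\ell-|z-d\ell|)^+\le\ell$ for every real $z$. Hence
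$$E[D_t]\le(1+o(1))\,\frac1{2K\ell}\cdot\frac{\mu^2\ell}{bh}=(1+o(1))\,mh.$$

If the contribution $D$ of one pair of blocks has mean $\nu$, then $E[D(D-1)]\le\nu^2b/(b-1)$. Since $\nu\le b$, its variance is at most $3\nu$. Thus $D_t$ has variance $O(mh)$, and since $mh\to\infty$,
$$E[(D_t-mh)^+]=o(mh).$$
There are at most $\varepsilon/h$ types, so we can fix the bijections so that $\sum_t(D_t-mh)^+=o(\varepsilon m)$.

Put each couple in a bin. For each $t$, give the couples of type $t$ one filler each from cell $t-1$, for as long as the supply lasts. By (iv), only $o(\varepsilon m)$ couples go without. The others waste a total of at most
$$3h\cdot(1+o(1))\frac{\rho m}{2}=\frac{3/k+o(1)}{2\pi\rho}.\tag{2}$$

**The remaining items.** We place all remaining items other than grains in bins that we call *open*. There are five kinds.

a) Each couple without a filler occupies an open bin, with free space in $[s,\varepsilon]$.

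b) The unmatched large blocks among the first $B$ have index at most $k^3$. Each of their items gets a bin, with free space in $[\varepsilon,3\varepsilon]$.

c) The uncoupled small survivors all lie beyond block $B-k^3$. There are $O(\varepsilon^2m)$ of them, and their sizes are at least $1/2-2\varepsilon$. Those of size at most $1/2-\ell$ are put two to a bin, with free space in $[2\ell,4\varepsilon]$. One may be left over.

d) The unused fillers are packed in any order, a new bin being started whenever the load would exceed $1-\varepsilon$. By (v) this takes $O(\varepsilon^2m)$ bins. All but the last have free space in $[\varepsilon,2\varepsilon]$.

e) Every survivor not yet packed gets a bin to itself. There are at most $b+o(b)$ large ones and, by (i), at most $b+o(b)$ small ones. Counting also the last bin from (d), we have at most $3b\le6\varepsilon^2m/k^3$ such bins.

Since $k\ge25$, we conclude that

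$$\text{there are } o(\varepsilon m) \text{ open bins, each has free space at least } \ell, \text{ and their total free space is at most } ms^2/4.\tag{3}$$

The grains are now packed as follows.

```
procedure FILL;
begin
   comment a always denotes the largest unused grain, and r the free
      space in the current bin. The procedure halts as soon as no
      unused grain has size n^(-2/3) or more;
   for each open bin, and then for one new bin after another do
      begin
         while r > 3a/2 do put a in the bin;
         FINISH: put in the bin two unused grains, with sizes in
            (r/3, 2r/3] and sum in (r - 3/m, r];
      end;
end;
```

**Lemma 3.** The step FINISH can always be carried out. The grains left when FILL halts fit in one further bin, and the open bins, the new bins and this further bin together waste at most 3.

*Proof.* At FINISH we have $r\le3a/2$. If the while-loop has put anything in the bin, we also have $r>a/2$.

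By (3) and (v), the open bins cannot hold all the grains in $[s/2,s]$. So $a\ge s/2$ while they are being processed, and each reaches FINISH with $r\ge\min(\ell,s/4)=\ell$. A new bin reaches FINISH at least half full, so by (v) there are at most $4ms^2+1$ new bins. Thus FINISH is reached $o(\varepsilon m)$ times, always with $r$ in the range covered by (vi).

Consider one such time, and the $mr/25$ disjoint pairs given by (vi). Their members have size at most $2r/3\le a$, so they are grains, and none has been used by a while-loop. It suffices to show that earlier FINISH steps have used fewer than $mr/25$ of these members. This is clear if $r\ge\ell/2$, since those steps have used only $o(\varepsilon m)$ grains in all.

Suppose that $r<\ell/2$. An earlier step with free space $r'$ can have used one of these members only if $r'<2r<\ell$. Such a step took place in a new bin, at a time when the largest unused grain was less than $2r'<4r$. If there were $J$ such steps, then at least $J$ new bins, counting the present one, were started after the first of them. Each is at least half full of grains smaller than $4r$. By (v), $J/2\le4r\cdot8mr$. So these steps used at most $128mr^2$ grains, which is less than $mr/25$ because $r\to0$.

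The finished bins waste at most $3/m$ each, and hence $o(1)$ in all. At most one bin is unfinished. By (v), the grains left at the end have total size $O(n^{-1/3})$. ∎

Adding (ii), (2) and Lemma 3, we find that it is likely that
$$W\le\frac{1+3/k+o(1)}{2\pi\rho}+3,\qquad\text{where }\rho=\frac{2K\varepsilon}{k^3}.$$
Here $k$ may be as large as we please, and $K/k^3\to1$. Since $W\le n$ on every input, we have proved the following.

**Theorem 1.** Let $\varepsilon\to0$ and $n\varepsilon^4\to\infty$. For each $\delta>0$, the probability that $W\le(1+\delta)/(4\pi\varepsilon)$ tends to 1. If moreover $n\varepsilon^4/\log n\to\infty$, then $E[W]\le(1+o(1))/(4\pi\varepsilon)$.

## 3. A lower bound

We now show that the constant $1/(4\pi)$ cannot be reduced, and that the condition $n\varepsilon^4\to\infty$ cannot be dropped. Define the *gain* of a pair of items that fit together to be $\lambda$ minus the space they leave free.

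**Lemma 4.** Among all families of disjoint pairs, each consisting of a small and a large item that fit together, the short pairs have the greatest total gain.

*Proof.* We use induction on the number of items, and name items by their positions. Suppose first that no small item is immediately followed in the list by a large item within distance $\lambda$. Then every pair has negative gain and there are no short pairs, so the claim holds.

Otherwise let $x<y$ be such adjacent items. They form a short pair. Any family can be changed to contain $(x,y)$ without loss of gain:

* If it uses neither item, add the pair.
* If it uses just one of them, replace the pair containing that one by $(x,y)$. The slack does not increase.
* If it contains $(x,y')$ and $(x',y)$, then $x'<x<y<y'$. Replace them by $(x,y)$ and $(x',y')$, which have the same total slack.

Deleting $x$ and $y$ does not affect how the other parentheses are matched, so the induction hypothesis applies. ∎

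**Theorem 2.** Let $\varepsilon\to0$ and $n\varepsilon^4\to\infty$. Then $4\pi\varepsilon W\to1$ in probability. If moreover $n\varepsilon^4/\log n\to\infty$, then $E[W]\sim1/(4\pi\varepsilon)$.

*Proof.* By Theorem 1, and since $W\ge0$, we need only prove the lower bound in probability. Define the short pairs using $\rho=2\varepsilon$. Let $p$ be their number and $S$ their total slack.

Suppose an optimum packing has $b_1$ bins with one item and $b_2$ bins with two. Counting items gives
$$2b_1+b_2\ge3\,\mathrm{OPT}-n\ge3T-n.$$
A bin with one item wastes at least $\varepsilon$, which exceeds $2\lambda$ by (1).

Let $H$ be the number of items with size in $[\varepsilon-\lambda,\varepsilon]$ or $[1/2-\lambda,1/2]$. A two-item bin with positive gain either holds a small and a large item, or holds one of these $H$ items. By Lemma 4, the total gain of the two-item bins is therefore at most $\lambda p-S+\lambda H$. It follows that
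$$W\ge2\lambda b_1+\lambda b_2-(\lambda p-S+\lambda H)\ge S+\lambda(3T-n-p)-\lambda H.\tag{4}$$

The number $n-2p$ counts the tiny items and the survivors. By Lemma 1(i) and Chebyshev's inequality, with probability tending to 1 we have
$$n-2p=3\varepsilon n+o(\varepsilon n),\qquad T=n/2-\varepsilon n/2+o(\varepsilon n).$$
Then $3T-n-p=o(\varepsilon n)$, so the middle term on the right of (4) is $o(\varepsilon L)=o(1/\varepsilon)$. Also
$$E[\lambda H]=2L^2/m=O\big(1/(n\varepsilon^4)\big)\to0.$$
Finally, $S=(1+o(1))/(4\pi\varepsilon)$ with probability tending to 1, by Lemma 1(ii). ∎

For smaller $\varepsilon$ we need a version of the random-walk bound of [Kn81, Lu82]. Sort any list of items by position. Its *sign walk* steps up at each item of size at most $1/2$, and down at each larger item.

**Lemma 5.** If the sign walk of a list stays in $[-R,R]$, the list can be packed with waste at most $5R/2$. If its steps alternate, beginning with a step up, the list can be packed with waste less than 1.

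*Proof.* Read the steps up and down as left and right parentheses. Give a bin to each matched pair and to each unmatched item. Let $q(z)$ be the number of parentheses open at position $z$. The waste is
$$\int_0^{1/2}q(z)\,dz+\tfrac12\,q(\tfrac12)+(\text{the sum of the positions of the unmatched large items}).$$
In the first case $q\le2R$, and at most $R$ large items are unmatched. In the second case $q\le1$, $q$ vanishes near 0, and every large item is matched. ∎

**Theorem 3.** If $n\varepsilon^4=O(1)$, then $E[W]=\Theta(n^{1/2})$.

*Proof.* As in [Lu82], OPT is at least the number $N$ of large items. Now $N-T$ is a sum of $n$ independent bounded terms, each with mean $-\varepsilon^2/(2u)$ and with variance tending to $1/12$. Its mean is $-O(n^{1/2})$. By the central limit theorem, $P\{N-T\ge n^{1/2}\}$ is bounded away from 0 for large $n$. This gives the lower bound.

For the upper bound, apply Lemma 5 to the items that are not tiny. Given their positions, their sign walk is a simple random walk, so the expected waste is $O(n^{1/2})$. Pack the tiny items separately, starting a new bin whenever an item does not fit. This adds expected waste $1+O(n\varepsilon^3)$. ∎

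**Corollary.** Let the items be uniform on $[0,1-n^{-\alpha}]$, for fixed $\alpha>0$. Then
$$E[W]\sim\frac{n^\alpha}{4\pi}\quad\text{if }\alpha<\tfrac14,\qquad\qquad E[W]=\Theta(n^{1/2})\quad\text{if }\alpha\ge\tfrac14.$$

## 4. A bound on the probability of little waste

In this section $u=1$. The number of large items now fluctuates by as much as the expected waste, and applying Fact 4 directly to $W$ bounds $P\{W<w\}$ only by a constant. We apply it instead to a lower bound for $W$ that is far less sensitive to any one item. This bound uses weighting functions, in the manner of [Lu83], chosen after the input is seen.

**Theorem 4.** There are constants $c,C>0$ such that, for items uniform on $[0,1]$ and $1\le w\le n^{1/2}/400$,
$$e^{-Cn/w^2}\le P\{W<w\}\le e^{-cn/w^2}.$$

*Proof.* Let $z_i$ be the position of item $i$. Let $\sigma_i=1$ if the item is large, and $\sigma_i=-1$ otherwise. The $z_i$ are uniform on $[0,1/2]$, the $\sigma_i$ are fair signs, and all are independent.

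Put $\lambda=(128w)^2/n$, so that $1/n\le\lambda\le1/8$. Let $J=\lfloor1/(4\lambda)-1/2\rfloor$, which is at least $1/(16\lambda)$. For $1\le j\le J$ and $A\subseteq\{1,\dots,J\}$, define
$$g_j(z)=(\lambda-|z-2j\lambda|)^+,\qquad\varphi_A(z)=\min(z,\lambda)+\sum_{j\in A}g_j(z).$$
The function $\varphi_A$ is 1-Lipschitz, equals $z$ on $[0,\lambda]$, and lies between $\lambda$ and $2\lambda$ on $[\lambda,1/2]$.

We claim that the free space in any bin is at least the sum of $\sigma_i\varphi_A(z_i)$ over its items. If the bin has no large item, this sum is at most 0. The same is true if it has a large item and two further items exceeding $\lambda$. In the remaining case, let $y$ be the position of the large item. Let $x$ be the size of the other item exceeding $\lambda$, or 0 if there is none, and let $t$ be the total size of the rest. The sum is then
$$\varphi_A(y)-\varphi_A(x)-t\le y-x-t,$$
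and the right side is the free space. This proves the claim, and so
$$W\ge F:=\max_A\sum_i\sigma_i\varphi_A(z_i)=\sum_i\sigma_i\min(z_i,\lambda)+\sum_{j=1}^JZ_j^+,\qquad\text{where }Z_j=\sum_i\sigma_ig_j(z_i).$$

Each $Z_j$ is symmetric, with variance $v=4n\lambda^3/3$ and fourth moment at most $3v^2+\lambda^2v\le4v^2$. By Hölder's inequality $E|Z_j|\ge v^{1/2}/2$. Thus
$$E[F]\ge Jv^{1/2}/4\ge(n\lambda)^{1/2}/64=2w.$$
Changing one item changes $F$ by at most $4\lambda$. By Fact 4,
$$P\{W<w\}\le\exp\Big(-\frac{w^2}{8n\lambda^2}\Big)=\exp\Big(-\frac{n}{8\cdot128^4\,w^2}\Big).$$

For the other inequality we use Lemma 5. The sign walk $V_j$ is a simple random walk. Its steps alternate, beginning with a step up, with probability $2^{-n}$. This settles the case $w<3$.

If $w\ge3$, put $R=\lfloor w/3\rfloor$ and $\theta=\pi/(2R+2)$. The martingale $\cos(\theta V_j)/\cos^j\theta$ starts at 1 and vanishes when $|V_j|$ reaches $R+1$. By optional stopping, the walk stays in $[-R,R]$ with probability at least $\cos^n\theta\ge e^{-Cn/w^2}$. In that event $W\le5R/2<w$. ∎

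Taking $w=1$, we see that $P\{\mathrm{OPT}=\lceil T\rceil\}=e^{-\Theta(n)}$.

## 5. Other distributions

Theorem 2 allows $\varepsilon$ to tend to 0 arbitrarily slowly. A diagonal argument therefore gives a statement about fixed distributions:
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \big|\,4\pi\varepsilon\,E[W]-1\,\big|=0.$$
So the eventual size of the $O(1)$ waste for $u<1$ grows like $1/(4\pi(1-u))$ as $u\to1$. Yet by Theorem 3 the expected waste has order $\varepsilon^{-2}$ when $n$ is near $\varepsilon^{-4}$. For a fixed small $\varepsilon$, then, the expected waste first rises with $n$ and later falls by a factor of order at least $1/\varepsilon$.

We have not determined $E[W]$ in the narrow range where $n\varepsilon^4\to\infty$ but $n\varepsilon^4=O(\log n)$. There our result holds in probability only. It would also be interesting to know how the threshold moves for densities that vanish at the ends of the interval.

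## Appendix

*Proof of Fact 1.* The model with $n$ items is the Poisson model conditioned on having $n$ items, an event of probability $\Theta(n^{-1/2})$. This gives the first statement. For the second, the number of items outside the given set is independent of the event and is Poisson with mean at least $n/3$. It therefore takes each value with probability $O(n^{-1/2})$. ∎

*Proof of Fact 2.* By reflection, $P\{\tau>L\}=P\{V_L\in\{0,1\}\}$. Since $V_L$ has variance $2L$, the local limit theorem gives the first formula. The second follows from
$$E[\tau;\ \tau\le L]=\int_0^LP\{\tau>t\}\,dt-L\,P\{\tau>L\}.$$
For the last statement apply Doob's inequality, using $E\exp(V_L/L^{1/2})=\exp(2L(\cosh L^{-1/2}-1))\le e^2$. ∎

In the next two proofs we calculate in the Poisson model. Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$. By Fact 1, such an event is also negligible for $n$ independent items.

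*Proof of Lemma 1.* The positions of the small items and of the large items are independent Poisson processes of intensity $m$ on $[\varepsilon,1/2]$. The partner of a small item is found by reading to the right until large items first outnumber small ones. The partner of a large item is found symmetrically. Thus whether an item is in a short pair, and with what slack, depends only on the positions within $\lambda$ of its own.

A small item at a position $z\le1/2-\lambda$ survives with probability $\rho$, and its expected contribution to the total slack is $E[\tau;\ \tau\le L]/m$. A large item at a position $z\ge\varepsilon+\lambda$ also survives with probability $\rho$.

In an interval of length at most $\lambda$, no survivor has a partner inside the interval. So the number of survivors of either kind there is at most the range of the sign walk over the interval. This range is stochastically at most $2\max_{t\le L}|V_t|$. By Fact 2 its mean is $O(L^{1/2})$, and the event that it exceeds
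$$\Lambda=L^{1/2}\log^2n$$
is negligible.

The expected counts in (i) are therefore $\rho m(z-\varepsilon)+O(L^{1/2})$. The expected total slack is
$$(\tfrac12-\varepsilon)\,E[\tau;\ \tau\le L]+O(\lambda L)\sim\frac1{2\pi\rho}.$$

Cut $[\varepsilon,1/2]$ into windows of length $\lambda$, the last possibly shorter. Since $\Lambda=o(\varepsilon^2m)$ by (1), it suffices to prove (i) at the ends of the windows. Associate three variables with each window:

* the number of its small survivors, divided by $L^{1/2}$;
* the number of its large survivors, divided by $L^{1/2}$;
* the total slack of the short pairs whose small item lies in it, divided by $\lambda L$.

The first two satisfy the tail condition of Fact 3 with an absolute constant, by Fact 2. So does the third, since it is bounded by $1/L$ times a Poisson variable of mean at most $L$.

Divide the windows into a left half and a right half, and divide each half into three classes by index modulo 3. Within a class, the variables of different windows are independent. Each class has $\Theta(1/\lambda)$ windows and depends only on the items in a set of measure at most $2u/3$.

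Apply Fact 3 to each class with $z=\eta\varepsilon^2m^{1/2}$, where $\eta\to0$, and then apply the second part of Fact 1. For $n$ independent items, except with probability $O(\exp(-c\eta^2n\varepsilon^4))$, the counts at the ends of the windows differ from the expectations above by
$$O\big(z(L/\lambda)^{1/2}\big)=O(\eta\varepsilon^2m),$$
and the total slack differs from its expectation by
$$O\big(zL\lambda^{1/2}\big)=O(\eta/\varepsilon).$$
Take $\eta=(n\varepsilon^4/\log n)^{-1/4}$ if $n\varepsilon^4/\log n\to\infty$, and $\eta=(n\varepsilon^4)^{-1/4}$ otherwise. The exceptional probability is negligible in the first case and tends to 0 in the second. ∎

*Proof of Lemma 2.* We show that the failure of each statement is negligible.

(iii) Outside a negligible event, every $X_j$ and $Y_j$ is at most $\Lambda$, so we may truncate them at $\Lambda$. Each depends only on the positions in cells $j-k,\dots,j+k$. Each has mean at most $\mu$, except for $O(1)$ cells near $\varepsilon$ or $1/2$. Since $t\ge s/h\to\infty$, the variables $X_j$ and $Y_{j+t}$ are independent. So the sum in (iii) has mean at most $\mu^2|I|+O(\Lambda^2)$.

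Each product $X_jY_{j+t}$ shares cells with only $O(1)$ others. The products therefore split into $O(1)$ classes of independent variables with values in $[0,\Lambda^2]$. By Fact 4, outside a negligible event the sum exceeds its mean by at most $O(\Lambda^2(\varepsilon/h)^{1/2}\log n)$. As $\Lambda=O(\mu\log^2n)$ and $\varepsilon/h=\Omega(n^{1/4})$, both error terms are $o(\mu^2\varepsilon/h)$. There are only polynomially many choices of $t$ and $I$ to consider.

(iv) The terms are independent, lie in $[0,mh]$, and have mean at most $(mh)^{1/2}=o(mh)$. By Fact 4, outside a negligible event their sum exceeds its mean by at most $mh(\varepsilon/h)^{1/2}\log n=o(\varepsilon m)$.

(v) Apply Chernoff's bound to the number of items below each multiple of $1/m$ exceeding $n^{-2/3}$. Apply it also to the total size of the items in $[s/2,s]$, whose mean is $3ms^2/8$. In each case the expected number of items involved is $\Omega(n^{1/3})$.

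(vi) Let $R=\lfloor mr\rfloor$ and $I_i=((i-1)/m,\,i/m]$. For $R/3+2\le i<R/2$, an item in $I_i$ and an item in $I_{R-i}$ form a pair of the required kind. There are at least $R/6-3$ such indices, and all the intervals involved are disjoint. For each index, both intervals are occupied with probability $(1-1/e)^2>0.39$, independently of the other indices. Since $R=\Omega(n^{1/3})$, Fact 4 shows that outside a negligible event at least $R/20\ge mr/25$ indices succeed. There are $O(n)$ values of $R$. ∎
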